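# Average-Case Polynomial Time Bayesian Group Selection with Ill-Conditioned Designs and Bounded Group Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike and slab posteriors can identify the active groups of a linear model under correlations that defeat penalization methods, but existing guarantees for computing them need a well-conditioned design. We remove this requirement when the parameter is drawn from the prior, the hyperparameters and error variance are known, the group sizes are bounded, and the slab variance is polynomially bounded. Let $s$ be one plus the expected number of active groups. For every design with normalized columns, we give a polynomial time algorithm whose mean squared prediction error is, with high probability, at most $\sigma^2s^2/n$ up to logarithmic factors. The algorithm also finds the true model and the posterior mode under a separation condition: up to logarithmic factors, every model with at most $s^2$ groups that misses an active group must leave a squared bias of at least $\sigma^2s$. For Gaussian designs with a sufficiently diffuse slab, the required sample size does not depend on the condition number. The results are theoretical, and the logarithmic factors are large.

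**Keywords:** group selection, spike and slab priors, average-case complexity, correlated designs, posterior computation.

## 1 Introduction

A main argument for Bayesian variable selection is its tolerance of correlated predictors. Consider the linear model with $G$ groups,

$$Y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I), \tag{1.1}$$

where $X_g$ is an $n\times m_g$ matrix. The group Lasso needs an irrepresentable condition for selection (Bach, 2008), and its fast prediction rate is proved under a restricted eigenvalue condition (Lounici et al., 2011). Extending Narisetty and He (2014), Yang and Narisetty (2020) showed that a spike and slab posterior selects the active groups essentially whenever no small incorrect model fits the mean response well. Strong signals can therefore compensate for strong correlations. They looked for the posterior mode with a variant of the shotgun stochastic search of Hans et al. (2007), without a bound on its running time. This leaves open whether the advantage can be realized by any efficient algorithm.

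The available computational guarantees do not answer this question. The mixing bounds of Yang et al. (2016) and Zhou et al. (2022) rely on sparse eigenvalue bounds, and the sample size they require grows polynomially as the eigenvalue tends to zero. The samplers of Montanari and Wu (2024) and Kumar et al. (2025) are analyzed for isotropic random designs or under restricted isometry. Kelner et al. (2023, 2024) treat ill-conditioned designs with special structure, such as a few latent factors. When both the design and the parameter are chosen adversarially, several forms of the problem are computationally hard (Natarajan, 1995; Zhang et al., 2014; Foster et al., 2015).

For a Bayesian, it is natural to keep the design arbitrary and draw the parameter from the prior. Candès and Plan (2009) studied random supports for incoherent designs. The closest work known to us is that of Chandrasekaran et al. (2025). For essentially arbitrary designs with $p$ columns and a random support of size $s$, they reach prediction error $\varepsilon$ in polynomial time from $\mathrm{poly}(s,\log p,1/\varepsilon)$ observations. They allow arbitrary coefficients on the support, which we do not. As we understand it, their guarantee is of the slow rate type, with an error bound that grows with the signal, and it does not give selection.

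In this paper we obtain a fast rate and exact selection. For bounded group sizes, a polynomially bounded slab variance and a parameter drawn from the prior, our algorithm runs in polynomial time, with an exponent that does not depend on the number of active groups. Its prediction bound holds for every normalized design and depends on the signal strength only through a logarithm. Its selection guarantee needs only a stronger form of the specificity condition of Yang and Narisetty (2020).

The algorithm views $Y$ as a sum of independent vectors, one for each active group, plus noise. Suppose the covariance of this sum has a high effective dimension. Since each summand takes only polynomially many values after discretization, some linear statistic must then be heavy tailed. A large value of that statistic is almost always caused by a single summand. We subtract the average responsible summand from $Y$, without deciding which group it came from. The remainder is again a sum with one term for each active group, and the determinant of its working covariance is smaller. We repeat until the effective dimension is small.

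Several ingredients are borrowed. They are the principle of a single large jump (Nagaev, 1979), repeated whitening guided by leverage (Dunagan and Vempala, 2004), successive cancellation (Joseph and Barron, 2014), and the volume argument for spanning sets (Awerbuch and Kleinberg, 2008). Preprocessing an arbitrary design in order to exploit a random support is the approach of Chandrasekaran et al. (2025).

Section 2 gives the model and main results, and Section 3 applies them to specific models. Section 4 describes the algorithm, and Section 5 concludes. All proofs are in the Supplementary Material at the end.

## 2 Bayesian Group Selection

Let $m=\max_g m_g$. We assume throughout that each column of $X=(X_1,\dots,X_G)$ has norm at most $n$, which covers the usual normalization to $\sqrt n$. No rank condition is imposed.

### 2.1 Model

We use the prior of Yang and Narisetty (2020), with $\sigma^2$ fixed as in their theory. Independently for $g=1,\dots,G$,

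$$Z_g\sim\text{Bernoulli}(q),\qquad \beta_g\mid Z_g\sim(1-Z_g)\,\delta_0+Z_g\,N(0,\sigma^2\tau^2I_{m_g}). \tag{2.1}$$

The values of $q$, $\tau$ and $\sigma$ are known. Unless stated otherwise, probabilities refer to the joint law of $(Z,\beta,\epsilon)$ with $X$ fixed.

*Model symbols:* A model $k$ is a subset of $\{1,\dots,G\}$, and $P(k)$ is the projection onto the span of its columns. The true model is $t=\{g:Z_g=1\}$ and the mean response is $\mu=X\beta$. We put $s=1+qG$.

*Cost:* We count operations on real numbers. Elementary functions and the normal distribution function have unit cost, and an $n\times n$ eigendecomposition costs $O(n^3)$.

### 2.2 Posterior Distribution of Z

We identify $Z$ with its set of active groups. Since the data come from the model, any selection rule $\hat t=\hat t(Y)$ satisfies

$$E\big[1-P(Z=\hat t\mid Y)\big]=P(\hat t\ne t). \tag{2.2}$$

A rule with error probability $\alpha$ therefore returns the maximum a posteriori (MAP) model with probability at least $1-2\alpha$. The Gaussian law of $\beta$ given $(Z=\hat t,Y)$ is then within expected total variation distance $\alpha$ of the full posterior.

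### 2.3 Theoretical Results

For $K\ge1$, define

$$\Delta(K)=\min_{\{k:\ |k|\le K,\ k\not\supset t\}}\big\|[I-P(k)]\mu\big\|_2^2,$$

with $\Delta(K)=\infty$ if $t$ is empty. This is the quantity $\Delta_2$ of Yang and Narisetty (2020), with model size counted in groups.

**Theorem 2.1.** *There is an absolute constant $c_0$ such that the following holds. For $\delta\in(0,1)$, put*

$$\ell=m\log\frac{2nmG(1+\tau)}{\delta},\qquad \Gamma=\frac{c_0\,s\,\ell^{18}}{\delta},\qquad K=s\,\ell\,\Gamma .$$

*The deterministic algorithm of Section 4 uses at most $\{2nmG(1+\tau)/\delta\}^{c_0m}$ operations and returns a vector $\tilde\mu$ and two models $\hat t\subset\hat k$. Under (1.1) and (2.1), for every design there is an event $\mathcal E$ with $P(\mathcal E)\ge1-\delta$ such that:*

*(i) $E\big[\|\tilde\mu-\mu\|_2^2\,1_{\mathcal E}\big]\le\sigma^2s\Gamma$.*

*(ii) On $\mathcal E$, $|\hat k|\le K$ and $\|[I-P(\hat k)]X_g\beta_g\|_2^2\le\sigma^2\Gamma$ for every $g\in t$.*

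*(iii) On $\mathcal E\cap\{\Delta(K)>\sigma^2\Gamma\}$, $\hat t=t$.*

Parts (i) and (ii) place no condition on the correlations. Exhaustive search attains a squared error of order $\sigma^2s(m+\log G)$. For bounded $m$ and fixed $\delta$, polynomial time thus costs at most a factor $s$ and logarithmic factors. Part (ii) is a screening property that remains meaningful even when groups are duplicated.

For an asymptotic statement, let $n\to\infty$ and assume the following conditions.

(C.1) On the group sizes: $m$ is bounded.

(C.2) On the variance of the slab prior: $\tau\le(nG)^c$ for some constant $c$.

(C.3) Separation condition: with probability tending to one,
$$\Delta\big(s^2\log^{20}(nG)\big)\ge\sigma^2s\log^{19}(nG).$$

Condition (C.2) allows a diffusing slab such as $n\tau^2=G^{2+\eta}$. Condition (A.5) of Yang and Narisetty (2020) asks for a squared bias of order $\sigma^2|t|\log G$ when the groups are bounded and their eigenvalue term is of constant order. Condition (C.3) asks for the same signal strength up to logarithms. It is stronger in that it covers models with about $s^2$ groups, where theirs covers a constant multiple of $|t|$. Their theorem also holds for each fixed parameter, whereas ours averages over the prior.

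**Theorem 2.2.** *Under (1.1), (2.1) and (C.1)–(C.3), the algorithm with $\delta=\log^{-1/2}(nG)$ runs in time polynomial in $nG$, and*

$$P(\hat t=t)\to1,\qquad P(Z=\hat t\mid Y)\xrightarrow{P}1 .$$

*In particular, $\hat t$ is the MAP model with probability tending to one.*

## 3 Applications to Specific Statistical Models

### 3.1 Strongly Correlated Gaussian Designs

Suppose the rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $(Z,\beta,\epsilon)$. Let $\Sigma$ have unit diagonal and smallest eigenvalue $\kappa>0$. The algorithm does not use $\Sigma$.

**Corollary 3.1.** *Assume (1.1), (2.1), (C.1), (C.2), and*

$$n\ge s^2\log^{22}(nG),\qquad n\tau^2\kappa\ge4s^3\log^{20}(nG).$$

*Then the conclusions of Theorem 2.2 hold.*

The eigenvalue $\kappa$ enters only through the signal strength $n\tau^2\kappa$. For example, let $n\tau^2=G^{2+\eta}$, and let $s$ and $n$ be suitable powers of $\log G$. Then $\kappa$ may be as small as $G^{-2}$. Thus strong signals compensate for strong correlations in polynomial time as well.

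### 3.2 Coefficients of Unknown Sizes

The algorithm needs only upper bounds on the prior probabilities, so it can work without knowing the slab. Let $m=1$ and

$$\mu=\sum_{i=1}^{s_0}\gamma_i(1+\vartheta \xi_i)X_{g_i},\qquad 1\le s_0\le G,\quad 0<\vartheta\le1 .$$

The $\gamma_i$ are arbitrary unknown constants with $|\gamma_i|\le\sigma T$. The $g_i$ are uniform on $\{1,\dots,G\}$ and the $\xi_i$ are uniform on $[-1,1]$. These variables and $\epsilon$ are mutually independent.

**Corollary 3.2.** *Let $\ell_0=\log\{2nG(1+T)/(\delta\vartheta)\}$. Given $(s_0,T,\vartheta,\sigma,\delta)$, an estimator $\tilde\mu$ can be computed in $e^{O(\ell_0)}$ operations with the following property. For every design and all such $\gamma_i$, there is an event $\mathcal E$ with $P(\mathcal E)\ge1-\delta$ and*

$$E\big[\|\tilde\mu-\mu\|_2^2\,1_{\mathcal E}\big]=O\big(\sigma^2s_0^2\,\ell_0^{20}/(\vartheta^2\delta)\big).$$

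## 4 Computation

We rescale so that $\sigma=1$. Ties are broken by a fixed rule.

### 4.1 Discretization

The algorithm works with a set of $N$ *atoms*. Each atom $a$ has a vector $v_a\in\mathbb R^n$ and a weight $w_a$. For some $R\ge1$, they satisfy

$$\|v_a\|_2\le R,\qquad w_a\ge1/N,\qquad \sum_aw_a\le s. \tag{4.1}$$

For the prior (2.1), put $\zeta=1/(nmG)$ and $T=\tau\sqrt{10sm/\delta}$. The atoms are the pairs $(g,x)$ with $x\in\zeta\mathbb Z^{m_g}$ and $\|x\|_\infty\le T+\zeta$. Set

$$v_{(g,x)}=X_gx,\qquad w_{(g,x)}=P(Z_g=1,\ \beta_g\text{ rounds to }x)+1/N .$$

Then (4.1) holds with $R=1+nm(T+\zeta)$.

For any system satisfying (4.1), define

$$L=20+\log\frac{nNRs}{\delta},\qquad b=200L^3\sqrt{s/\delta},\qquad \omega=8Lb,\qquad \Lambda=80L^5\omega .$$

Note that $\log b\le L$ and $\Lambda^2=O(sL^{18}/\delta)$.

### 4.2 Building the Instructions

This stage does not use $Y$. It maintains a list of *entries*. An entry $d$ has an origin $a(d)$, which is an atom, together with an approximation $f_d\in\mathbb R^n$ and a set $J_d$ of test labels. Its weight is $w_d=w_{a(d)}$ and its residual is $r_d=v_{a(d)}-f_d$. Initially each atom has one entry, with $f_d=0$ and $J_d=\emptyset$.

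**Step 1.** Compute
$$C=I+\sum_dw_dr_dr_d',\qquad \|r\|_C^2=r'C^{-1}r,\qquad \rho=\max_d\|r_d\|_C .$$

**Step 2.** If $C$ has an eigenvalue larger than $e(1+2sR^2)$, let $h$ be a corresponding unit eigenvector. Record the instruction *reset*$(h)$, replace every $f_d$ by $(I-hh')f_d$, and return to Step 1.

**Step 3.** If $\rho\le\Lambda$, stop. Let $V$ be the span of the eigenvectors of $C$ with eigenvalue larger than 2.

**Step 4.** Take a residual $r_*$ with $\|r_*\|_C=\rho$, and put
$$u=C^{-1}r_*/\rho,\qquad z_d=u'r_d,\qquad F(x)=\sum_{d:\,z_d\ge x}w_d .$$
Let
$$\lambda=\min_{d:\,z_d\ge b}\ \frac1{z_d}\log\frac{e}{b^2F(z_d)},$$
and let $\theta$ be a value $z_d$ attaining the minimum. The *core* consists of the entries with $z_d\ge\theta$. The *border* consists of those with $\theta-2\omega\le z_d<\theta$. Let $\bar r$ be the weighted mean of the core residuals.

**Step 5.** Record the instruction *test*$(u,\theta,\bar r)$ with a new label $j$. The *shift* of an entry has the same origin, approximation $f_d+\bar r$ and label set $J_d\cup\{j\}$. Replace each core entry by its shift. Keep each border entry and also add its shift. Return to Step 1.

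*Remark.* A border entry is too close to the threshold for the outcome of the test to be predicted. Keeping both versions at full weight makes either outcome acceptable. The choice of $\theta$ ensures that the border is light compared with the core.

### 4.3 Running the Instructions

**Step 6.** Start with $\hat\mu=0$ and $\mathcal J=\emptyset$, and read the instructions in order. At *reset*$(h)$, replace $\hat\mu$ by $(I-hh')\hat\mu$. The test with label $j$ *fires* if $u'(Y-\hat\mu)\ge\theta-\omega$. If it fires, add $\bar r$ to $\hat\mu$ and add $j$ to $\mathcal J$. At the end, output
$$\tilde\mu=\hat\mu+P_V(Y-\hat\mu),$$
where $P_V$ is the projection onto $V$.

**Step 7.** Call an atom a *candidate* if it has a final entry with $J_d\subset\mathcal J$. While some candidate has $v_a$ at distance more than $3\Lambda$ from the span of the vectors already picked, pick one such candidate. Let $\hat k$ be the set of groups of the picked atoms.

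**Step 8.** Output
$$\hat t=\big\{g\in\hat k:\ \|[P(\hat k)-P(\hat k\setminus\{g\})]Y\|_2>\Lambda\big\}.$$

The results of Sections 2 and 3 follow from a general statement about sums of independent vectors.

**Theorem 4.1.** *Assume (4.1). Let $A_1,\dots,A_G$ be independent, each equal to an atom or empty, with $\sum_gP(A_g=a)\le w_a$ for every $a$. Let*

$$Y=\mu+\epsilon,\qquad \mu=\sum_{g:\,A_g\text{ nonempty}}v_{A_g}+\varrho,$$

*where $\epsilon\sim N_n(0,I)$ is independent of the $A_g$ and $\varrho$ is any random vector. Steps 1–7 take time polynomial in $n,N,s,L$. There is an event $\Omega$ with $P(\Omega)\ge1-\delta/4$ such that, writing $\Omega'=\Omega\cap\{\|\varrho\|_2\le1\}$:*

*(a) $E[\|\tilde\mu-\mu\|_2^2\,1_{\Omega'}]\le13s\Lambda^2$.*

*(b) On $\Omega'$, $|\mathcal J|\le J:=400sL^4/\delta$ and at most $13sL\Lambda^2$ atoms are picked. Moreover, every $v_{A_g}$ is within $3\Lambda$ of the span of the picked vectors.*

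## 5 Conclusion

For bounded groups and a parameter drawn from a spike and slab prior with polynomially bounded variance, ill conditioning does not prevent fast prediction rates in polynomial time. Under a separation condition, it does not prevent computing the MAP model either.

The guarantee has limits. It loses a factor $s$ against exhaustive search, and we do not know whether this is necessary. The running time is exponential in the group size, so additive models with a growing basis are not covered in polynomial time. The constants are far too large for practical use, and we report no simulations. Whether the Gibbs sampler or shotgun stochastic search has a similar guarantee remains open.

## Supplementary Material

We keep $\sigma=1$. If $c_1,\dots,c_n\ge1$ are the eigenvalues of $C$, then

$$\sum_i(1-c_i^{-1})=\operatorname{tr}\{C^{-1}(C-I)\}=\sum_dw_d\|r_d\|_C^2. \tag{S.1}$$

### S.1 The instruction list

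**Lemma S.1.** *At every execution of Step 4:*

*(a) $\|u\|_2^2+\sum_dw_dz_d^2=1$.*

*(b) $1\le\lambda\theta\le L$ and $\lambda\le L/\rho$. Hence $\theta\ge\rho/L$, $\lambda\omega\le1/(80L^4)$ and $\theta>3\omega$.*

*(c) $F(x)\le e\,b^{-2}e^{-\lambda x}$ for all $x\ge b$, with equality at $x=\theta$.*

*(d) The border has weight at most $F(\theta)/(20L^4)$.*

*Proof.* Part (a) is the identity $u'Cu=1$. It implies $F(x)\le x^{-2}$ for $x>0$.

For an entry with $z_d\ge b$ we therefore have $1/N\le F(z_d)\le b^{-2}$, so the logarithm in Step 4 lies in $[1,L]$. The entry with residual $r_*$ has $z_d=\rho>\Lambda>b$, so it takes part in the minimum. This proves (b).

For (c), assume $F(x)>0$ and let $z$ be the smallest $z_d\ge x$. By the definition of $\lambda$,
$$F(x)=F(z)\le eb^{-2}e^{-\lambda z}\le eb^{-2}e^{-\lambda x}.$$
Equality at $\theta$ holds by the choice of $\theta$.

Finally, $\theta-2\omega\ge b$. By (c), the border has weight at most $(e^{2\lambda\omega}-1)F(\theta)\le4\lambda\omega F(\theta)$, which gives (d). ∎

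**Lemma S.2.** *The total weight of the entries never exceeds $2s$, and the sum of $F(\theta)$ over all tests is at most $20sL^4$. There are at most $20sL^4N$ tests, $2nL$ resets and $2sN$ entries.*

*Proof.* Let $D=\log\det C\ge0$. Initially $D\le n\log(1+sR^2)\le2nL$. We use induction on the instructions, assuming that the total weight has so far been at most $2s$. Write $C_+$ and $D_+$ for the values after the current instruction.

*Reset.* The components of the residuals orthogonal to $h$ do not change, and the new component along $h$ is $h'v_{a(d)}$. Hence $C_+$ and $C$ have the same compression to $h^\perp$, and $h'C_+h\le1+2sR^2$. Since $h$ is an eigenvector of $C$, that compression has determinant $\det C/(h'Ch)$. Fischer's inequality gives $D_+\le D-1$.

*Test.* Since $\bar r$ is the weighted mean over the core,

$$C_+=C-F(\theta)\,\bar r\bar r'+\sum_{d\in\text{border}}w_d(r_d-\bar r)(r_d-\bar r)'.$$

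The Cauchy–Schwarz inequality and $u'Cu=1$ give $\|\bar r\|_C\ge u'\bar r\ge\theta\ge\rho/L$. Also $\|r_d-\bar r\|_C\le2\rho$. By the concavity of $\log\det$ and Lemma S.1(d),

$$D_+-D\le\operatorname{tr}\{C^{-1}(C_+-C)\}\le-F(\theta)\rho^2\Big(\frac1{L^2}-\frac1{5L^4}\Big)\le-\frac{F(\theta)\rho^2}{2L^2}.$$

Step 2 was not triggered, so $1+\log c_i\le2L$ for all $i$. For $c\ge1$ we have $\log c\le(1+\log c)(1-c^{-1})$. With (S.1), this gives $D\le4sL\rho^2$, and hence $1+D\le5sL\rho^2$. Therefore

$$\log(1+D_+)\le\log(1+D)-\frac{F(\theta)}{10sL^3}.$$

Summing over all tests up to and including the current one yields
$$\sum F(\theta)\le10sL^3\log(1+2nL)\le20sL^4 .$$
By Lemma S.1(d), the weight added so far is at most $s$. This closes the induction. The three counts follow because each reset lowers $D$ by at least 1, each test has $F(\theta)\ge1/N$, and each entry has weight at least $1/N$. ∎

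### S.2 Tests are triggered by a single summand

Fix a test, and consider the list of entries just before it. This list is deterministic. For each $g$ define

$$M_g=\max\{|z_d|:a(d)=A_g\},\qquad U_g=\max\{z_d:a(d)=A_g,\ z_d\ge b\},$$

where an empty maximum is zero. The pairs $(M_g,U_g)$ are independent of each other and of $\epsilon$. For any function $\phi\ge0$,

$$\sum_gE\sum_{d:\,a(d)=A_g}\phi(z_d)\le\sum_dw_d\,\phi(z_d). \tag{S.2}$$

Put
$$H=1+|u'\epsilon|+\sum_g\min(M_g,b),\qquad U=\sum_gU_g,\qquad \nu=\#\{g:M_g\ge b\}.$$
The bad event of the test is
$$B=\{H+U\ge\theta-\omega\}\cap\big(\{\nu\ge2\}\cup\{H>\omega\}\big).$$

**Lemma S.3.** $P(B)\le300L^2F(\theta)/b^2$.

*Proof.* Let $\lambda_1=(1-1/L)\lambda$. By Lemma S.1(b) and (c), we have $\lambda_1\le1/(2b)$ and

$$e^{-\lambda_1(\theta-\omega)}\le e^2e^{-\lambda\theta}=e\,b^2F(\theta).$$

On $\{H>\omega\}$ we have $e^{\lambda_1H}\le e^{H/b}e^{-4L}\le e^{H/b}b^{-4}$. Markov's inequality now gives

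$$P(B)\le e\,b^2F(\theta)\;E\Big[e^{H/b+\lambda_1U}\big(1\{\nu\ge2\}+b^{-4}\big)\Big]. \tag{S.3}$$

Let $Q_g=\exp\{\min(M_g,b)/b+\lambda_1U_g\}\ge1$ and $\alpha_g=E[Q_g1\{M_g\ge b\}]$. By Lemma S.1(c),

$$\sum_{d:\,z_d\ge b}w_de^{\lambda_1z_d}=e^{\lambda_1b}F(b)+\int_b^\infty\lambda_1e^{\lambda_1x}F(x)\,dx\le\frac e{b^2}\Big(1+\frac{\lambda_1}{\lambda-\lambda_1}\Big)=\frac{eL}{b^2}.$$

The entries with $|z_d|\ge b$ have total weight at most $b^{-2}$. Hence (S.2) gives
$$\alpha:=\sum_g\alpha_g\le e(1+eL)/b^2\le8L/b^2 .$$

On $\{M_g<b\}$ we have $Q_g\le1+2M_g/b$, so $EQ_g\le1+2EM_g/b+\alpha_g$. By (S.2) and the Cauchy–Schwarz inequality, $\sum_gEM_g\le\sum_dw_d|z_d|\le\sqrt{2s}$. Since $\|u\|_2\le1$,

$$Ee^{H/b+\lambda_1U}=Ee^{(1+|u'\epsilon|)/b}\prod_gEQ_g\le2\exp\Big(\frac1b+\frac1{2b^2}+\frac{2\sqrt{2s}}b+\alpha\Big)\le3 .$$

Next use $1\{\nu\ge2\}\le\sum_{g<g'}1\{M_g\ge b,\,M_{g'}\ge b\}$. Independence and $EQ_g\ge1$ give
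$$E\big[e^{H/b+\lambda_1U}1\{\nu\ge2\}\big]\le3\alpha^2/2 .$$
Substituting into (S.3), we obtain $P(B)\le3e(32L^2+1)F(\theta)/b^2$, which implies the claim. ∎

By Lemmas S.2 and S.3, the probability that any bad event occurs is at most $6000sL^6/b^2=0.15\,\delta$.

Call a test *relevant* if some $A_g$ has an entry in its core or border. By (S.2) and Lemmas S.1(d) and S.2, the expected number of relevant tests is at most $40sL^4$. This number therefore exceeds $J$ with probability at most $\delta/10$.

Let $\Omega$ be the event that no bad event occurs and at most $J$ tests are relevant. Then $P(\Omega)\ge1-\delta/4$.

**Lemma S.4.** *On $\Omega'$, only relevant tests fire. After every instruction there are current entries $d_g$, one for each nonempty $A_g$, such that*

$$a(d_g)=A_g,\qquad J_{d_g}\subset\mathcal J,\qquad \hat\mu=\sum_gf_{d_g}. \tag{S.4}$$

*Proof.* The relations (S.4) hold at the start, and resets preserve them by linearity. Suppose they hold before a test. Its statistic is then
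$$W=u'(Y-\hat\mu)=\sum_gz_{d_g}+u'\varrho+u'\epsilon,\qquad |u'\varrho|\le1 .$$
The entries $d_g$ may depend on all the data. However, the bounds $|z_{d_g}|\le M_g$ and $z_{d_g}\le\min(M_g,b)+U_g$ hold for every choice of them.

Suppose first that $H+U<\theta-\omega$. Then $W$ and all the $z_{d_g}$ are below $\theta-\omega$. The test does not fire and no $d_g$ is in the core, so the same entries satisfy (S.4) afterwards.

Otherwise, since $B$ does not occur, $\nu\le1$ and $H\le\omega$. The case $\nu=0$ would give $H+U\le\omega<\theta-\omega$. Hence exactly one index $g_0$ has $M_{g_0}\ge b$. The entries $d_g$ with $g\ne g_0$ are outside the core and remain in the list, and
$$|W-z_{d_{g_0}}|\le H\le\omega .$$
If the test fires, then $z_{d_{g_0}}\ge\theta-2\omega$. The test is relevant and the shift of $d_{g_0}$ is in the new list, so we replace $d_{g_0}$ by its shift. If the test does not fire, then $z_{d_{g_0}}<\theta$ and $d_{g_0}$ remains in the list. In both cases (S.4) is preserved. ∎

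### S.3 Proof of Theorem 4.1

The running time follows from the counts in Lemma S.2. From now on, $C$ and the entries take their final values. By (S.1), $\sum_i(1-c_i^{-1})\le2s\Lambda^2$. Consequently,

$$\dim V\le4s\Lambda^2,\qquad \|(I-P_V)x\|_2^2\le2\|x\|_C^2\quad\text{for all }x. \tag{S.5}$$

*Part (a).* On $\Omega'$, put $r=\sum_gr_{d_g}$. By (S.4), $\tilde\mu-\mu=P_V\epsilon-(I-P_V)(r+\varrho)$. Thus
$$\|\tilde\mu-\mu\|_2^2\le\|P_V\epsilon\|_2^2+4\|r\|_C^2+2 .$$

Expand $\|r\|_C^2$. Each diagonal term is at most $\Lambda^2$, and the expected number of these terms is at most $s$. Bound the cross term for $g\neq g'$ by the sum of $|r_d'C^{-1}r_{\tilde d}|$ over all entries $d$ and $\tilde d$ with origins $A_g$ and $A_{g'}$. By independence and the Cauchy–Schwarz inequality, the expected total of these bounds is at most

$$\sum_{d,\tilde d}w_dw_{\tilde d}\,|r_d'C^{-1}r_{\tilde d}|\le2s\Big\{\sum_i(1-c_i^{-1})^2\Big\}^{1/2}\le2s\sqrt{2s}\,\Lambda\le s\Lambda^2 .$$

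The expectation in (a) is therefore at most $4s\Lambda^2+8s\Lambda^2+2\le13s\Lambda^2$.

*Part (b).* By Lemma S.4, $|\mathcal J|\le J$ and every nonempty $A_g$ is a candidate. The stopping rule of Step 7 then gives the distance bound. It remains to count the picked atoms.

For test $j$, let $\bar r_j$ be its recorded vector after the projections of all later resets have been applied to it. Then $f_d=\sum_{j\in J_d}\bar r_j$. Let $\Pi$ be the projection onto $V+\operatorname{span}\{\bar r_j:j\in\mathcal J\}$. Its rank is at most $4s\Lambda^2+J\le5s\Lambda^2$. By (S.5), every candidate satisfies $\|(I-\Pi)v_a\|_2^2\le2\Lambda^2$. With $\Psi=2\Lambda^2(I+R^2\Pi)$, it follows that $v_a'\Psi^{-1}v_a\le2$.

Suppose $i\ge1$ atoms are picked, and let $\Xi$ be the matrix whose columns are their vectors. The picking rule gives $\det(\Xi'\Xi)>(9\Lambda^2)^i$. Hadamard's inequality gives $\det(\Xi'\Psi^{-1}\Xi)\le2^i$.

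The ratio of the first determinant to the second is the determinant of the compression of $\Psi$ to the column space of $\Psi^{-1/2}\Xi$. By interlacing, it is at most the product of the $i$ largest eigenvalues of $\Psi$. Hence
$$(9\Lambda^2)^i\le(4\Lambda^2)^i(1+R^2)^{5s\Lambda^2}.$$
Since $\log(1+R^2)\le2L$ and $\log(9/4)>0.8$, we get $i\le13sL\Lambda^2$. ∎

### S.4 Proof of Theorem 2.1

Use the atoms of Section 4.1. They satisfy $\max(G,3^m)\le N\le G(2T/\zeta+3)^m$, so $m\le L=O(\ell)$. This gives the operation count. For a large enough $c_0$, it also gives
$$\Gamma\ge16\Lambda^2,\qquad K\ge14sL\Lambda^2 .$$

If $Z_g=1$ and $\|\beta_g\|_\infty\le T$, let $A_g$ be the atom obtained by rounding $\beta_g$. Otherwise let $A_g$ be empty. Theorem 4.1 applies to these variables. Let $\mathcal E$ be the intersection of $\Omega$ with the following three events.

1. All coordinates of $\beta$ are at most $T$ in absolute value. By Chebyshev's inequality, this fails with probability at most $sm\tau^2/T^2=\delta/10$. When it holds, $\|X_g\beta_g-v_{A_g}\|_2\le nm\zeta=1/G$ for $g\in t$, so $\|\varrho\|_2\le1$.

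2. $|t|\le10s/\delta$. This fails with probability at most $\delta/10$.

3. $\|[P(k)-P(k\setminus\{g\})]\epsilon\|_2\le\Lambda$ for every $g\in k$ and every model $k$ that Step 7 produces from a set of at most $J$ labels.

For the third event, note that Step 7 is a deterministic function of the label set and that there are fewer than $e^{2L}-1$ tests. There are thus at most $Ge^{2LJ}\le e^{3LJ}$ pairs $(k,g)$. Each projection has rank at most $m\le\Lambda^2/4$. By Gaussian concentration, each bound fails with probability at most $e^{-\Lambda^2/8}\le e^{-4LJ}$. The third event therefore fails with probability at most $e^{-LJ}\le\delta/10$.

It follows that $P(\mathcal E)\ge1-\delta$ and $\mathcal E\subset\Omega'$. Part (i) follows from Theorem 4.1(a). By Theorem 4.1(b), on $\mathcal E$ we have $|\hat k|\le13sL\Lambda^2$ and

$$\|[I-P(\hat k)]X_g\beta_g\|_2\le3\Lambda+1\le4\Lambda\qquad(g\in t).$$

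This proves (ii).

For (iii), assume also that $\Delta(K)>\Gamma\ge16\Lambda^2$. Suppose $g\in t\setminus\hat k$, and let $k=(\hat k\cup t)\setminus\{g\}$. Then $|k|\le K$, $k\not\supset t$, and
$$\|[I-P(k)]\mu\|_2=\|[I-P(k)]X_g\beta_g\|_2\le4\Lambda,$$
which is a contradiction. Hence $t\subset\hat k$. For each $g\in\hat k$ we then have
$$[P(\hat k)-P(\hat k\setminus\{g\})]\mu=[I-P(\hat k\setminus\{g\})]\mu .$$
This vector is zero if $g\notin t$ and has norm larger than $4\Lambda$ if $g\in t$. The noise contributes at most $\Lambda$ by the third event, so Step 8 returns $t$. ∎

### S.5 Proofs of the remaining results

*Proof of Theorem 2.2.* Under (C.1) and (C.2), $\ell=O(\log(nG))$, so the running time is polynomial. Moreover, $\Gamma=o(s\log^{19}(nG))$ and $K=o(s^2\log^{20}(nG))$. Since $\Delta(K)$ is nonincreasing in $K$, condition (C.3) and Theorem 2.1(iii) give $P(\hat t=t)\to1$. The other claims follow from (2.2). ∎

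*Proof of Corollary 3.1.* We apply Theorem 2.1 conditionally on $X$. The column norms are at most $n$ with probability tending to one, so it suffices to verify (C.3). Put $K_n=s^2\log^{20}(nG)$.

An $n\times i$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt i-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\sqrt n/4$ and a union bound over the at most $(G+1)^{2K_n}$ models with at most $2K_n$ groups. With probability tending to one, all their Gram matrices have smallest eigenvalue at least $n\kappa/4$.

Also with probability tending to one, $|t|\le K_n$ and $\|\beta_g\|_2\ge\tau/(s\sqrt{\log(nG)})$ for all $g\in t$. The latter follows from a union bound on the first coordinates of the active groups. On these events,
$$\Delta(K_n)\ge\frac{n\kappa}4\min_{g\in t}\|\beta_g\|_2^2\ge s\log^{19}(nG).\qquad∎$$

*Proof of Corollary 3.2.* Let $\zeta=1/(nG)$. Take the atoms $(g,x)$ with $x\in\zeta\mathbb Z$ and $0<|x|\le2T+\zeta$, and put $v_{(g,x)}=xX_g$. Let $A_i$ be the atom obtained by rounding the $i$th coefficient, or empty if that coefficient rounds to zero. Then $\|\varrho\|_2\le1$.

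Rounding to $x\ne0$ requires $|\gamma_i|\ge|x|/4$, so its probability is at most $\zeta/(2\vartheta|\gamma_i|)\le2\zeta/(\vartheta|x|)$. Theorem 4.1 therefore applies with
$$w_{(g,x)}=\frac{2s_0\zeta}{G\vartheta|x|}+\frac1N .$$
These weights do not depend on the $\gamma_i$, and they sum to $O(s_0\ell_0/\vartheta)$. Taking $s$ equal to this sum gives $L=O(\ell_0)$, and Theorem 4.1(a) completes the proof. ∎
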